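\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bX}{\bm{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}

\title{An Elementary Proof of the Risk Bound for\\ Multi-Agent Hawkes Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the excess risk bound of Xu, Chen and Carin for maximum likelihood
learning of multi-agent Hawkes processes. Their argument invokes a general theorem
of stochastic convex optimization, through a strong convexity claim that is false.
We prove the bound in a few lines, using only the Cauchy--Schwarz inequality and the
mean of an exponential variable. It holds with probability one and without
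logarithms. In fact it holds at every feasible parameter, so in its original setting
it does not certify learning. We therefore add a separate elementary bound, which
tends to zero as each agent supplies more sequences. The condition under which
superposition tightens the risk bound is also recovered, for groups of any sizes.
\end{abstract}

\section{Introduction}
When many users act on one platform, each has personal habits, but the way in which
one action prompts the next may be common to all of them. A multi-agent Hawkes
process models this by giving every agent a Hawkes process \citep{hawkes1971} with
its own exogenous intensities and with shared impact functions. The main theorem of
\citet[Theorem~2.1]{xu2018} concerns the maximum likelihood estimate $\hat{\bt}$ of
the true parameter $\bt_*$. It states that, with probability at least $1-2\delta$,
\begin{equation}\label{source}
\E[f(\hat{\bt})-f(\bt_*)]
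=\mathcal{O}\left(\frac{R\tau\,(D\log I_\Sigma+\log\frac{2}{\delta})}{I_\Sigma}\right).
\end{equation}
Here $f$ is the loss of one event, $I_\Sigma$ the number of events, $D$ the
dimension, $R$ the squared radius of the parameter set, and $\tau$ a smoothness
constant. Their analysis of superposition is built on this bound.

The only earlier argument for (\ref{source}) that we know is the original one. It
applies Theorem~5 of \citet{zhang2017}, which rests on vector concentration
inequalities and uniform convergence of gradients, and which requires a strongly
convex risk. \citet{xu2018} infer $\tau$-strong convexity from convexity and
$\tau$-smoothness. That step fails: the Hessian of $f$ has rank one and trace at most
$\tau$, so the least eigenvalue of its mean is at most $\tau/D$, and can be zero. The
cited theorem also needs independent, nonnegative losses, whereas Hawkes events are
dependent and $f$ can be negative.

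Our proof rests on two observations about $\kappa=\sqrt{R\tau}$. Any two feasible
intensities are within a factor $\kappa$ of each other, so the excess risk is at most
$2\kappa$. Also $\kappa D\geq I_\Sigma$, so $2\kappa\leq 2R\tau D/I_\Sigma$. No
concentration inequality, covering, convexity or independence is needed
(Theorem~\ref{main}).

This proves (\ref{source}) in full, and it shows that the bound is also met by
parameters that ignore the data. One may then ask whether the same formula holds for
samples large enough to make it informative. Theorem~\ref{many} shows in one page
that it does. That result goes beyond the original setting and is not used in the
proof of Theorem~\ref{main}.

\section{Learning Multi-Agent Hawkes Processes}
\subsection{The model}
We follow the notation of \citet{xu2018}. There are $C$ entities and $M$ independent
agents. Agent $m$ supplies one sequence of $I_m$ events $(t_i,c_i)$, with
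$t_i\in[0,T]$ and $c_i\in\{1,\dots,C\}$. Put $I=\max_m I_m$ and
$I_\Sigma=\sum_m I_m\geq1$. The intensity of entity $c$ for agent $m$ is
\begin{equation}\label{intensity}
\lambda_c^m(t)=\mu_c^m+\sum_{t_i<t}\sum_{l=1}^{L}a_{cc_il}\,g_l(t-t_i)
=\bx_{c,m}^\top(t)\,\bt ,
\end{equation}
where the sum runs over that agent's history and the $g_l\geq0$ are fixed kernels.
The vector $\bt$ collects $\bm U=[\mu_c^m]$ and $\bm A=[a_{cc'l}]$, and has dimension
$D=C(M+CL)$. The feature vector $\bx_{c,m}(t)$ has entry $1$ at $\mu_c^m$, entry
$\sum_{t_i<t,\,c_i=c'}g_l(t-t_i)$ at $a_{cc'l}$, and zeros elsewhere.

The hypotheses of \citet{xu2018} are:
\begin{enumerate}
\item $\bm U,\bm A\geq\bm 0$, $\|\bm U\|_F^2\leq U_0$ and $\|\bm A\|_F^2\leq A_0$.
\item All intensities are at least $\lambda_0>0$; equivalently, all
$\mu_c^m\geq\lambda_0$.
\item $g_l^2\leq G$ on $[0,T]$ for every $l$.
\end{enumerate}
Let $\Theta$ be the set of parameters satisfying 1 and 2. As in the original proof,
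both $\bt_*$ and its estimate belong to $\Theta$. We set $g_l=0$ beyond $T$, which
changes nothing on $[0,T]$, and we allow $T=\infty$. Finally,
\[
R=U_0+A_0,\qquad \tau=(LGI/\lambda_0)^2,\qquad \kappa=\sqrt{R\tau}.
\]

\subsection{Maximum likelihood estimation}
Fix an agent $m$ and a history whose last event is at time $s$, with $s=0$ for the
empty history. Under $\bt$, the next event comes after time $t$ with probability
$e^{-\bX^\top\bt}$, and its density at $(t,c)$ is $e^{-f(\bt)}$, where
\begin{equation}\label{loss}
f(\bt)=\bX^\top\bt-\log\bx^\top\bt,\qquad \bx=\bx_{c,m}(t),\qquad
\bX=\sum_{c'=1}^{C}\int_s^t\bx_{c',m}(u)\,du .
\end{equation}
The training objective $\cL(\bt)$ is the sum of these losses over the observed
events. The excess risk is
\[
\cE(\bt)=\E_{f\sim\mathbb P}[f(\bt)-f(\bt_*)],
\]
where $\mathbb P$ is the law of the loss of a test event from the true model.

\citet{xu2018} leave $\mathbb P$ unspecified, and their proof applies the length
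bound $I$ to every $f\sim\mathbb P$. We accordingly allow any law of the following
form. Draw an agent and a history of fewer than $I$ events \emph{in any way}. Then
draw the next event under $\bt_*$, either freely or conditioned on $t\leq T$. This
includes the law of a typical event in sequences of prescribed lengths, and in
sequences stopped at time $T$ or after $I$ events.

The main proof uses one probabilistic fact. The variable $\Lambda=\bX^\top\bt_*$ is a
continuous, strictly increasing, unbounded function of $t$, so the survival formula
above makes it exponential with mean one. Conditioning on $t\leq T$ conditions
$\Lambda$ to lie below a threshold, which can only lower its mean. Hence
\begin{equation}\label{mean}
\E[\Lambda]\leq1 .
\end{equation}

\subsection{Risk bounds}
\begin{theorem}\label{main}
Assume hypotheses 1--3, and let $c_G=\max\{1,(LG)^{-2}\}$. Every $\bt\in\Theta$
satisfies $\cE(\bt)\leq 2c_GR\tau D/I_\Sigma$. Moreover, for $0<\delta<1/2$, every
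estimate $\hat{\bt}\in\Theta$ satisfies, with probability one,
\begin{equation}\label{bound}
\cE(\hat{\bt})\leq
3c_G\,\frac{R\tau\,(D\log I_\Sigma+\log\frac2\delta)}{I_\Sigma}.
\end{equation}
\end{theorem}

\begin{proof}
If $LG<1$, replace $G$ by $1/L$, which multiplies $\tau$ by $c_G$. So assume
$LG\geq1$. After a history of fewer than $I$ events, every feature vector satisfies
\begin{equation}\label{feature}
\|\bx\|_2^2\leq 1+LG(I-1)^2\leq(LGI)^2 .
\end{equation}
By hypothesis 2 and the Cauchy--Schwarz inequality, all feasible intensities lie in
$[\lambda_0,\kappa\lambda_0]$. Therefore
\[
f(\bt)-f(\bt_*)\leq\bX^\top\bt+\log\frac{\bx^\top\bt_*}{\bx^\top\bt}
\leq\kappa\Lambda+\log\kappa ,
\]
and (\ref{mean}) gives $\cE(\bt)\leq2\kappa$. Next,
$\sqrt R\geq\mu_1^1\geq\lambda_0$ gives $\kappa\geq I$, so
$\kappa D\geq IM\geq I_\Sigma$. Thus
\[
\cE(\bt)\leq2\kappa\leq\frac{2\kappa^2D}{I_\Sigma}=\frac{2R\tau D}{I_\Sigma}.
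\]
For $I_\Sigma\geq2$ this gives (\ref{bound}), since $3\log2>2$. For $I_\Sigma=1$,
use $2\kappa\leq3\kappa^2\log\frac2\delta$.
\end{proof}

For the usual kernels $e^{-wt}$ we have $G\geq1$, so $c_G=1$. In general, the
constant hidden in (\ref{source}) must depend on $G$. To see this, take $C=M=L=I=1$,
$g_1=0$, $\lambda_0=1$, $U_0=4$, $T=2$ and true rate $2$. With positive probability
the event falls in $[1,2]$. The estimated rate is then $1$, and its excess risk is
$\log2-\frac12\E[\Lambda]\geq\log2-\frac12>0$. Yet every $G>0$ is allowed, and
$\tau\to0$ as $G\to0$. From here on we normalize $LG\geq1$.

\subsection{Risk bounds for larger samples}
The proof above uses $I_\Sigma\leq MI$, which is part of the original statement. It
no longer holds if agents supply many sequences, or if the losses are treated as an
arbitrarily large independent sample. Both cases fit the following scheme.

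A \emph{record} consists of an agent and an initial history, both possibly random,
followed by a prescribed number of consecutive events drawn freely under $\bt_*$.
Each of these events has fewer than $I$ predecessors. Suppose that the data are
independent records, with $n$ drawn events in total and $b$ in the longest record.
Let $\cL$ be the sum of the $n$ losses and $\mathbb P$ the average of their laws, so
that $n\cE(\bt)=\E[\cL(\bt)-\cL(\bt_*)]$.

\begin{theorem}\label{many}
For such data, with probability at least $1-\delta$, every $\bt\in\Theta$ satisfies
\begin{equation}\label{oracle}
\cE(\bt)\leq\frac{16\kappa b}{n}\left(D\log(9\kappa n)+\log\frac e\delta
+\frac{\cL(\bt)-\cL(\bt_*)}{4}\right).
\end{equation}
On the same event, every minimizer $\hat{\bt}$ of $\cL$ over $\Theta$ satisfies
\begin{equation}\label{erm}
\cE(\hat{\bt})\leq\frac{16R\tau\,(2D\log(3n)+\log\frac e\delta)}{n}.
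\end{equation}
\end{theorem}

\noindent\emph{Proof sketch.} The likelihood ratio of the midpoint $(\bt+\bt_*)/2$
has mean one, and this bounds an exponential moment of the excess loss. Markov's
inequality then gives the claim on a finite grid. Rounding coordinates down extends it
to $\Theta$. The Supplementary Material has the complete proof.

\medskip
Taking $b=I$ covers whole sequences, with their dependence, and any number of them
per agent. Taking $b=1$ gives the independent sampling on which the original proof
relies, and there (\ref{oracle}) improves the factor $R\tau$ to $\sqrt{R\tau}$, up to
a logarithm. The last term of (\ref{oracle}) accounts for inexact optimization.

\section{Consequences for Superposition}
\subsection{Comparing the risk bounds}
Partition the agents into $M'$ groups, the largest of size $K$, and merge the
sequences within each group. \citet{xu2018} call this a $K$-nonaugmented
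superposition. By independence, the intensities (\ref{intensity}) of the members of a
group add, and their sum depends only on the merged history. Each group is therefore a
Hawkes process with the same $\bm A$ and with summed exogenous intensities
\citep[Theorem~3.1]{xu2017}.

A group of $k$ agents has intensities at least $k\lambda_0$ and at most $kI$ events.
Define the feasible set $\Theta'$ and the excess risk $\cE'$ of the merged model as
before, using these limits for each group and a bound $U_0'$ on the squared norm of
the new exogenous matrix. Put $R'=U_0'+A_0$ and $D'=C(M'+CL)$. The following is the
comparison of bounds in Theorem~3.4 of \citet{xu2018}, whose proof treats groups of
equal size.

\begin{theorem}\label{super}
For $0<\delta<1/2$, every $\bt'\in\Theta'$ satisfies
\begin{equation}\label{bound2}
\cE'(\bt')\leq3\,\frac{R'\tau\,(D'\log I_\Sigma+\log\frac2\delta)}{I_\Sigma}.
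\end{equation}
The right side is no larger than that of (\ref{bound}) whenever
\begin{equation}\label{cond}
U_0'\leq(A_0+U_0)\,
\frac{(M+CL)\log I_\Sigma+\log\frac2\delta}{(M'+CL)\log I_\Sigma+\log\frac2\delta}-A_0 .
\end{equation}
\end{theorem}

\begin{proof}
Let $\kappa'=\sqrt{R'\tau}$. In a group of size $k$, (\ref{feature}) becomes
$\|\bx\|_2\leq LGkI$, so feasible intensities lie in
$[k\lambda_0,\kappa'k\lambda_0]$. As before, $\cE'\leq2\kappa'$. The largest group
gives $\sqrt{R'}\geq K\lambda_0$, so $\kappa'D'\geq KIM'\geq IM\geq I_\Sigma$. Now
(\ref{bound2}) follows exactly as (\ref{bound}) did.

Write $u=(M+CL)\log I_\Sigma$, $u'=(M'+CL)\log I_\Sigma$ and
$\ell=\log\frac2\delta$. Since $u\geq u'\geq0$ and $C\geq1$, condition (\ref{cond})
gives
\[
\frac{R'}{R}\leq\frac{u+\ell}{u'+\ell}\leq\frac{Cu+\ell}{Cu'+\ell}
=\frac{D\log I_\Sigma+\ell}{D'\log I_\Sigma+\ell}.\qedhere
\]
\end{proof}

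\subsection{The limits of the comparison}
\citet{xu2018} display their comparison as an inequality between the two excess risks
themselves. It has to be read as a comparison of upper bounds, because the literal
inequality is false.

Take $C=L=G=1$, $g_1=0$, $T=3$, $\lambda_0=\frac12$ and $U_0=U_0'=9$, and merge two
agents of rate $1$. Then (\ref{cond}) holds for every $\delta$. With positive
probability, the first agent has exactly one event, near time $1$, and the second has
exactly two, the later one near time $2$. Minimizing $\cL$ estimates a rate by the
number of events divided by the time of the last one. Both separate estimates are thus
near $1$, and their excess risk is near $0$. The merged estimate is near $\frac32$,
while the true rate is $2$. By (\ref{mean}), its excess risk is at least
$r-1-\log r$ with $r$ near $\frac34$, which exceeds $0.03$. The probability of this
outcome does not depend on $\delta$, so for small $\delta$ it exceeds $2\delta$.

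\section{Related Work}
\subsection{Learning Hawkes processes}
The closest work is \citet{xu2018}, to which the model, the bound (\ref{source}) and
the condition (\ref{cond}) are due. \citet{xu2017} had studied superposition for least
squares estimation. Oracle inequalities for penalized least squares estimators of
Hawkes processes are given by \citet{reynaud2010} and \citet{hansen2015}. For general
counting processes, \citet{vandegeer1995} obtains rates for maximum likelihood from
martingale inequalities under entropy conditions. More recently, \citet{yara2026}
study maximum likelihood in Hellinger distance for Poisson processes with covariates.
The exponential law of $\Lambda$ is the one-event case of the classical random time
change \citep{papangelou1972}.

\subsection{Fast rates for empirical risk minimization}
\citet{zhang2017} treat smooth losses. \citet{mehta2017} and \citet{yang2017} obtain
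rates of order $D\log n/n$ for exp-concave losses without strong convexity. The loss
(\ref{loss}) is not exp-concave in general, because it is linear in directions
orthogonal to $\bx$.

Theorem~\ref{main} uses none of this theory. The proof of Theorem~\ref{many} adapts
classical ideas. Applying Markov's inequality to a fractional power of the likelihood
ratio over a discrete set appears in \citet{barron1991}. Comparison with a midpoint is
used for densities by \citet{birge1993} and \citet{vandegeer1993}; we take the midpoint
of intensities. Passing from a Hellinger-type quantity to excess risk is studied by
\citet{wong1995} and \citet{grunwald2020}. Rounding down is a simple form of
bracketing.

\section{Conclusions}
The risk bound for multi-agent Hawkes processes follows from the range of the feasible
intensities and a count of the events, and so does its counterpart after
superposition. With one sequence per agent, both bounds hold on the whole feasible
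set. Their comparison therefore cannot by itself explain the reported gains from
superposition. With many sequences per agent, the same formula is a real guarantee for
maximum likelihood, and it too has an elementary proof.

\section{Supplementary Material}
\subsection{Proof of Theorem~\ref{many}}
\begin{proof}
By (\ref{feature}), every feature vector satisfies
$\sqrt R\,\|\bx\|_2\leq\kappa\lambda_0$.

\smallskip\noindent\emph{One event.}
Fix $\bt\in\Theta$ and put
\[
r=\frac{\bx^\top\bt}{\bx^\top\bt_*}\in[1/\kappa,\kappa],\qquad
w=\frac{2\sqrt r}{1+r}\in(0,1].
\]
Given the agent and the history, the next event has density
$\bx_{c,m}^\top(u)\bt_*\Pr(t>u)$ at $(u,c)$. So, by Fubini's theorem,
\[
\E[\bX^\top\bt]=\sum_c\int_s^\infty\bx_{c,m}^\top(u)\bt\,\Pr(t>u)\,du=\E[r].
\]
Hence $\E[f(\bt)-f(\bt_*)]=\E[r-1-\log r]$. Since $-\log r\leq1/r-1$ and
$(1+r)^2/r\leq4\kappa$,
\[
r-1-\log r\leq\frac{(r-1)^2}{r}=\frac{(1+r)^2}{r}\,(1-w^2)\leq8\kappa(1-w).
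\]
Taking expectations,
\begin{equation}\label{one}
\E[f(\bt)-f(\bt_*)]\leq8\kappa\,\E[1-w].
\end{equation}

\smallskip\noindent\emph{One record.}
Index the events of a record by $i$. Let $\Delta=\sum_i(f_i(\bt)-f_i(\bt_*))$ and
$W=\prod_iw_i$. The likelihood ratio of $(\bt+\bt_*)/2$ to $\bt_*$ on this record is
\[
\prod_i\frac{1+r_i}{2}\,e^{-\bX_i^\top(\bt-\bt_*)/2}=\frac{e^{-\Delta/2}}{W},
\]
and it has mean one. The arithmetic--geometric mean inequality gives
$2e^{-\Delta/4}\leq e^{-\Delta/2}/W+W$. Also
$W\leq\min_iw_i\leq1-\frac1b\sum_i(1-w_i)$. Together with (\ref{one}), these yield
\[
\E[e^{-\Delta/4}]\leq\frac{1+\E[W]}{2}\leq1-\frac{\E[\Delta]}{16\kappa b}
\leq\exp\left(-\frac{\E[\Delta]}{16\kappa b}\right).
\]
Multiply over the independent records and apply Markov's inequality. For each fixed
$\bt\in\Theta$ and $y>0$, with probability at least $1-e^{-y}$,
\begin{equation}\label{fixed}
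n\cE(\bt)\leq16\kappa b\left(y+\frac{\cL(\bt)-\cL(\bt_*)}{4}\right).
\end{equation}

\smallskip\noindent\emph{All parameters.}
Let $\bt_0$ have $\bm A=\bm0$ and all $\mu_c^m=\lambda_0$. Put
$q=\lceil\kappa n\rceil$, $h=\sqrt{R/D}/q$ and
$\mathcal G=\Theta\cap(\bt_0+h\mathbb Z_{\geq0}^D)$. If
$\bt_0+h\bm z\in\mathcal G$, then $h\|\bm z\|_2\leq\sqrt R$, so $\|\bm z\|_1\leq qD$.
Thus
\[
|\mathcal G|\leq\binom{qD+D}{D}\leq(e(q+1))^D\leq(9\kappa n)^D .
\]
With probability at least $1-\delta$, (\ref{fixed}) therefore holds on all of
$\mathcal G$ with $y=D\log(9\kappa n)+\log\frac1\delta$.

Given $\bt\in\Theta$, round each coordinate down to the lattice and call the result
$\bt^-$. Since $\bt_0\leq\bt^-\leq\bt$, it lies in $\mathcal G$. Since
$\|\bt-\bt^-\|_2\leq\sqrt R/q$, every feature vector satisfies
$0\leq\bx^\top(\bt-\bt^-)\leq\lambda_0/n$. Rounding thus raises the term
$-\log\bx^\top\bt$ by between $0$ and $1/n$, and lowers the term $\bX^\top\bt$ by
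between $0$ and $\Lambda/n$. Using (\ref{mean}), we obtain
\[
\cL(\bt^-)\leq\cL(\bt)+1,\qquad n\cE(\bt)\leq n\cE(\bt^-)+1 .
\]
Combining these with (\ref{fixed}) at $\bt^-$ proves (\ref{oracle}), because
$1+4\kappa b\leq16\kappa b$.

Finally, a minimizer has $\cL(\hat{\bt})\leq\cL(\bt_*)$. Since
$b\leq I\leq\kappa$ and $b\leq n$,
\[
\log(9\kappa n)=\log\frac\kappa b+\log(9bn)
\leq\frac\kappa b-1+2\log(3n)\leq\frac{2\kappa}{b}\log(3n).
\]
Substituting this and $\kappa b\leq\kappa^2=R\tau$ into (\ref{oracle}) gives
(\ref{erm}).
\end{proof}

\end{document}
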